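# Noise accumulation in the ensemble quantile classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble quantile classifier resists irrelevant inputs in simulations, although its default ridge metalearner selects no variables. We determine how many such inputs it can tolerate. With $n$ training observations, finitely many informative variables and $d$ independent noise variables, the unweighted quantile classifier breaks down when $d$ passes order $n$. The ridge ensemble has two thresholds, $n^2$ and $n^3$. Below the first it can match the ensemble fitted to the informative variables alone. Between the two it reduces to a centroid rule, whatever the penalty. Exact limits are derived at all three scales. It is also proven that, beyond order $n^3$, no metalearner based on Euclidean distances does better than guessing.

## 1 Introduction

Suppose that an input $\boldsymbol x=(x_1,\dots,x_p)$ is to be assigned to class 1 or class 2. Let $q_{k,j}$ be the $\theta$-quantile of $x_j$ in class $k$, and let $\rho_\theta(u)=u(\theta-\mathbf 1_{\{u<0\}})$. The quantile-difference transformation is
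$$
Q_j(x_j)=\rho_\theta(x_j-q_{1,j})-\rho_\theta(x_j-q_{2,j})=\int_{q_{1,j}}^{q_{2,j}}\bigl(\theta-\mathbf 1_{\{x_j\le t\}}\bigr)\,dt. \tag{1}
$$
The quantile classifier (QC) of Hennig and Viroli (2016), which extends the median classifier of Hall et al. (2009), uses the sign of $\sum_jQ_j(x_j)$. The ensemble quantile classifier (EQC) of Lai and McLeod (2020) passes the derived inputs $Q_j(x_j)$ to a metalearner, by default ridge logistic regression (EQC/RIDGE).

EQC was proposed in part as a remedy for noise accumulation (Fan and Fan, 2008), and simulations support this. But its consistency theory is for fixed $p$, as is that of the related classifier of Berrettini et al. (2025). The high-dimensional theorems of Hall et al. (2009), Hennig and Viroli (2016) and Farcomeni et al. (2022) concern unit weights and need a growing number of informative components.

The success of EQC/RIDGE calls for an explanation. Ridge logistic regression is rotation invariant, and such learners can need a sample size proportional to the number of irrelevant inputs (Ng, 2004; Ghosh et al., 2026). Rescaling inputs by preliminary estimates is a known way to favour sparse solutions (Breiman, 1995; Zhu et al., 2025), and (1) rescales implicitly. How much does this gain? To our knowledge, the number of noise variables that EQC can tolerate has not been determined.

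Two phenomena found below have precedents for untransformed inputs. Noise variables can act as an extra ridge penalty (Kobak et al., 2020), and different linear classifiers can coincide in very high dimensions (Hall et al., 2005; Muthukumar et al., 2021). Those results do not cover EQC. Its derived inputs are built from the training labels, so the training rows are dependent and every noise variable appears to be informative.

The model is described in Section 2. In Section 3 the threshold $n$ is established for QC and the thresholds $n^2$ and $n^3$ for EQC/RIDGE, with a matching impossibility theorem for a large class of metalearners. Section 4 gives an example.

## 2 Ensemble quantile classifier with noise variables

### 2.1 Model and classifiers

Classes 1 and 2 have equal prior probabilities and are coded by $y=-1$ and $y=1$. The training set $\mathcal T$ contains $m=n/2$ independent observations from each class, and $(\boldsymbol x,y)$ is an independent test observation. The first $r$ inputs are informative and the other $d=p-r\ge1$ are noise. The level $\theta\in(0,1)$ is fixed.

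Each quantile is estimated by the within-class order statistic of rank $\lceil m\theta\rceil$. This gives $\hat Q=(\hat Q_1,\dots,\hat Q_p)$. The QC discriminant is $\hat s_{\rm QC}(\boldsymbol x)=\sum_j\hat Q_j(x_j)$. The EQC/RIDGE discriminant is $\hat s_\lambda(\boldsymbol x)=\beta_0+\beta^\top\hat Q(\boldsymbol x)$, where $(\beta_0,\beta)$ minimizes
$$
\frac1n\sum_{i=1}^n\ell\bigl(y_i\{\beta_0+\beta^\top\hat Q(\boldsymbol x_i)\}\bigr)+\frac\lambda2\|\beta\|^2,\qquad \ell(t)=\log(1+e^{-t}). \tag{2}
$$
The hinge loss $\ell(t)=(1-t)_+$ gives EQC/LSVM, and the penalty $\frac\lambda2\|\beta\|_1$ gives EQC/LASSO. As in Lai and McLeod (2020), the same observations supply the quantiles and the weights.

Class 2 is predicted when the discriminant is positive. The test error given $\mathcal T$ is denoted by $\operatorname{Err}$.

### 2.2 Distance-based metalearners

A rule is called *distance-based* if its prediction is a function of $\mathcal T$ and the $n$ Euclidean distances $\|\hat Q(\boldsymbol x)-\hat Q(\boldsymbol x_i)\|$. Its dependence on $\mathcal T$ is unrestricted, so any form of tuning is allowed.

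Nearest neighbours and radial kernel machines on the derived inputs are distance-based. So are EQC/RIDGE and EQC/LSVM. Their weights have the form $\beta=\sum_i\alpha_i\hat Q(\boldsymbol x_i)$ with $\sum_i\alpha_i=0$, so $\beta^\top\hat Q(\boldsymbol x)$ is an affine function of the squared distances.

## 3 Asymptotic error rates

All limits are taken as $n\to\infty$ with $d=d_n$. The proofs are given in the appendices.

**Assumption 1.** The number $r\ge1$ and the two class distributions of $(x_1,\dots,x_r)$ are fixed. For $j\le r$, the quantiles $q_{1,j}$ and $q_{2,j}$ are unique and distinct.

**Assumption 2.** The noise variables are independent of each other, of the informative variables and of the class. They have a common continuous distribution function $F$, which has a positive continuous density $f$ near its $\theta$-quantile $q$. Also $\int|x|^\epsilon\,dF<\infty$ for some $\epsilon>0$.

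The informative variables may be dependent, and the noise may be Cauchy. The noise distribution enters the limits only through
$$
\nu=\{2\theta(1-\theta)/f(q)\}^2 .
$$

Let $Z=(Q_1(x_1),\dots,Q_r(x_r))$, which is bounded. For an affine function $g$, let $R(g,v)$ be the error of the discriminant $g(Z)+\sqrt v\,W$, where $W$ is an independent standard normal variable. Put $R(g,\infty)=1/2$. Whenever $R(g,0)$ appears as a limit, it is assumed that $\mathbb P\{g(Z)=0\}=0$.

**Theorem 1.** Under Assumptions 1 and 2, if $d/n\to\gamma\in[0,\infty]$, then
$$
\operatorname{Err}(\hat s_{\rm QC})\xrightarrow{P}R(g_{\rm QC},\nu\gamma),\qquad g_{\rm QC}(Z)=Z_1+\dots+Z_r .
$$

For EQC the benchmark is the minimizer of $\Psi(b,w)=\mathbb E\,\ell\bigl(y(b+w^\top Z)\bigr)$, the population loss with the noise variables removed.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Suppose that $d=o(n^2)$ and that $\Psi$ has a unique minimizer $(b^*,w^*)$. If $\lambda\to0$ and $\lambda n/\sqrt d\to\infty$, then
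$$
\hat s_\lambda(\boldsymbol x)\xrightarrow{P}g^*(Z)=b^*+w^{*\top}Z,\qquad \operatorname{Err}(\hat s_\lambda)\xrightarrow{P}R(g^*,0).
$$

(b) If $d/n^2\to\gamma\in(0,\infty)$ and $\lambda>0$ is fixed, the same conclusions hold with $(b^*,w^*)$ the unique minimizer of
$$
\tilde\Psi(b,w)=\min_{t\in\mathbb R}\Bigl\{\mathbb E\,\tilde\ell\bigl(y(b+w^\top Z)+t\bigr)+\frac{\lambda t^2}{4\nu\gamma}\Bigr\}+\frac\lambda2\|w\|^2,
$$
where $\tilde\ell(a)=\min_h\{\ell(a+h)+\lambda h^2/(2\nu\gamma)\}$.

At the scale $n^2$ the noise variables thus distort the training, while contributing nothing to a test prediction. They smooth the loss. They also add a common margin $t$, because their quantiles have seen the labels.

Let $\mu_k$ be the mean of $Z$ in class $k$, and define the centroid discriminant
$$
g_c(Z)=\delta^\top\{Z-(\mu_1+\mu_2)/2\},\qquad \delta=\mu_2-\mu_1 .
$$
By (1) and Assumption 1, every entry of $\delta$ is positive. Sample weights of this form were used by Farcomeni et al. (2022) to combine directions. Here they are forced on the metalearner.

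**Theorem 3.** Under Assumptions 1 and 2, if $d/n^2\to\infty$ and $d/n^3\to\gamma\in[0,\infty)$, then
$$
\sup_{\lambda>0}\bigl|\operatorname{Err}(\hat s_\lambda)-R(g_c,60\nu^2\gamma)\bigr|\xrightarrow{P}0 .
$$
The same holds for any convex, nonincreasing, nonnegative loss with $\ell'(0)<0$, including the hinge loss, if the intercept is reset to give the discriminant mean zero on the training set.

The exponent can be explained as follows. A derived noise input has size $n^{-1/2}$. Its relative weight is its apparent class contrast, which has size $n^{-1}$. It therefore adds a variance of order $n^{-3}$ to the discriminant.

**Theorem 4.** Under Assumptions 1 and 2, if $d/n^3\to\infty$, then
$$
\sup\bigl|\operatorname{Err}-\tfrac12\bigr|\xrightarrow{P}0,
$$
where the supremum is over all distance-based rules.

The order $n^3$ in Theorem 4 cannot be lowered for any model satisfying the assumptions. This follows from Theorem 3, because
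$$
R(g_c,v)=\tfrac12-\|\delta\|^2/\sqrt{8\pi v}+O(v^{-3/2})\qquad\text{as } v\to\infty .
$$

The last result shows that standardization removes almost all of the gain, and that a sparse penalty escapes the barrier.

**Proposition 5.** Let Assumptions 1 and 2 hold.

(a) Suppose that each derived input is divided by its training standard deviation before (2) is minimized. If $d/(n\log n)\to\infty$, the errors of EQC/RIDGE and EQC/LSVM tend to $1/2$ in probability, uniformly in $\lambda$.

(b) If $\Psi$ has a unique minimizer, $\lambda\to0$ and $n\lambda^2/\log(2d)\to\infty$, then EQC/LASSO satisfies the conclusions of Theorem 2(a).

## 4 Example with Laplace inputs

Take $\theta=1/2$ and two independent informative variables with density $e^{-|x|}/2$ in class 1, shifted by 1 and 2 in class 2. Take standard Gaussian noise, so that $\nu=\pi/2$.

The log-odds equal $2(Z_1+Z_2)$, so both $g_{\rm QC}$ and the limit in Theorem 2(a) are Bayes rules. In contrast, $g_c(Z)=e^{-1}Z_1+(1+e^{-2})Z_2$. For $0\le a\le1$, the discriminant $aZ_1+Z_2$ has error $\mathbb E(e^{aZ_1}\mid y=-1)/(2e)$. The limiting errors are therefore as follows.

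| Noise variables | QC | EQC/RIDGE with the best penalty |
|---|---|---|
| $d\ll n$ | 0.167 (Bayes) | 0.167 (Bayes) |
| $n\ll d\ll n^2$ | 0.5 | 0.167 (Bayes) |
| $n^2\ll d\ll n^3$ | 0.5 | 0.175 |
| $d\gg n^3$ | 0.5 | 0.5 |

In particular, the exponent in Theorem 2(a) cannot be improved.

## 5 Discussion and conclusion

The resistance of EQC/RIDGE to irrelevant inputs comes from the scale of the quantile-difference transformation. The derived inputs should therefore be left unstandardized, which is not the default in some penalized regression software.

Theorems 3 and 4 cover penalties chosen by cross-validation. They also hold simultaneously over any finite grid of quantile levels at which the assumptions are met. Theorem 2 concerns deterministic penalties. Equal class sizes, independent noise and fixed $r$ are used in the proofs, and no claim is made without them.

## Appendix A Proofs of the limiting error rates

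Write $\boldsymbol y=(y_1,\dots,y_n)^\top$ and $\tau=\theta(1-\theta)$. Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\boldsymbol y\}^\perp$. Matrix norms are operator norms, and $C,\eta$ denote positive constants that may change.

For variable $j$, let $D_j=\hat q_{2,j}-\hat q_{1,j}$, let $\bar z_j$ be the training mean of $\hat Q_j$, and put
$$
c_j=\bigl(\hat Q_j(x_{ij})-\bar z_j\bigr)_{i\le n}\in\mathbf 1^\perp,\qquad \zeta_j=\sqrt n\,\{\hat Q_j(x_j)-\bar z_j\}.
$$
By (1), $\|c_j\|$ and $|\zeta_j|$ are at most $\sqrt n|D_j|$. In this appendix, sums over $j$ run over the noise variables, and $B=\sum_jc_jc_j^\top$. The estimates needed for these sums are collected in Lemmas 6 and 7 below.

Let $\hat Z$ be the informative part of $\hat Q(\boldsymbol x)$. Let $S$ be the corresponding $n\times r$ training matrix, and $\bar S$ its vector of column means. Sample quantiles are consistent, so $\hat Z\to Z$ uniformly in $\boldsymbol x$, in probability. In particular, the entries of $S$ are uniformly $O_P(1)$.

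*Proof of Theorem 1.* The noise part of $\hat s_{\rm QC}$ is $n^{-1/2}\sum_j\zeta_j+\sum_j\bar z_j$. The second sum is $O_P(\sqrt d/n)$ by Lemma 6. Given $\mathcal T$, the first is independent of $(\hat Z,y)$. So Lemma 7(c) proves the result for finite $\gamma$.

If $\gamma=\infty$, keep the informative terms and $\lfloor\gamma_0n\rfloor$ noise terms. The Kolmogorov distance between the two class distributions of this partial sum has a limit that tends to zero as $\gamma_0\to\infty$. Adding the remaining independent terms cannot increase the distance. ∎

*Proof of Theorem 2.* Since the intercept is free, the noise columns may be centred. Write $b$ for the resulting intercept, $w$ for the informative weights, $v$ for the noise weights, and $M_i=y_i\hat s_\lambda(\boldsymbol x_i)$. The optimality conditions for (2) are
$$
w=S^\top\alpha,\quad v_j=c_j^\top\alpha,\quad \mathbf 1^\top\alpha=0,\quad \alpha_i=\frac{y_ia_i}{n\lambda},\quad a_i\in-\partial\ell(M_i). \tag{3}
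$$
Thus
$$
\hat s_\lambda(\boldsymbol x)=b+w^\top\hat Z+n^{-1/2}\alpha^\top\sum_jc_j\zeta_j. \tag{4}
$$
For the logistic loss, $\|\alpha\|\le1/(\lambda\sqrt n)$.

We use the following fact. If random convex functions converge pointwise in probability to a function with a unique minimizer, then their minimizers converge to it in probability (Newey and McFadden, 1994, Theorem 2.7).

(a) Let $\Psi_n(b,w)$ be the empirical loss at $v=0$. As $\ell$ is 1-Lipschitz, $v$ changes the loss by at most $(\|B\|/n)^{1/2}\|v\|$. The minimum of (2) over $v$ is therefore within $\|B\|/(2n\lambda)$ of $\Psi_n+\frac\lambda2\|w\|^2$.

By Lemma 7(a), this difference is $O_P(\sqrt d/(n\lambda))=o_P(1)$. Hence $(b,w)\to(b^*,w^*)$ in probability. By Lemma 7(b), the last term of (4) is also $O_P(\sqrt d/(n\lambda))$.

(b) Put $\kappa=\nu\gamma$ and $\tilde B=B+\kappa\mathbf 1\mathbf 1^\top$. Lemma 7(a) gives
$$
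\tilde B=n\kappa\{I+2\boldsymbol y\boldsymbol y^\top/n+o_P(1)\}.
$$
The smallest $\|v\|^2$ that produces a given $u=\sum_jv_jc_j\in\mathbf 1^\perp$ is $u^\top\tilde B^{-1}u$. We may let $u$ range over all of $\mathbb R^n$ without changing the minimizer, since moving its mean into $b$ lowers the penalty. Uniformly in $u$,
$$
u^\top\tilde B^{-1}u=\frac{1+o_P(1)}{n\kappa}\Bigl\{\|u\|^2-\frac{2(\boldsymbol y^\top u)^2}{3n}\Bigr\}=\frac{1+o_P(1)}{n\kappa}\min_t\Bigl\{\|u-t\boldsymbol y\|^2+\frac{nt^2}2\Bigr\}.
$$

Minimizing separately over each $h_i=y_iu_i-t$ replaces $\ell$ by $\tilde\ell$. This function is 1-Lipschitz, strictly convex and unbounded at $-\infty$. So the objective, minimized over $u$, converges pointwise to $\tilde\Psi$, which has a unique minimizer. Hence $(b,w)\to(b^*,w^*)$ in probability.

Given $\mathcal T$, the last term of (4) has mean $o_P(1)$ by Lemma 7(b), and variance at most $\|v\|^2\max_jD_j^2$. Comparison with the zero solution gives $\|v\|^2\le2\log2/\lambda$. Lemma 6 gives $\mathbb E\max_jD_j^6\le Cd/n^3\to0$. So this term vanishes in probability. ∎

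*Proof of Theorem 3.* Conditions (3) hold for all the losses considered. Let $\bar a$ be the mean of the $a_i\ge0$. If $\bar a=0$, all weights vanish and some $M_i\le0$, which forces $a_i>0$. Hence $\bar a>0$. Put
$$
h_i=a_i/\bar a-1,\qquad e_i=y_ih_i,\qquad \bar\alpha=\bar a/(n\lambda),\qquad K=SS^\top+B .
$$
Then $\alpha=\bar\alpha(\boldsymbol y+e)$, $e=\Pi e$ and $M_i=y_i\{b+(K\alpha)_i\}$.

By convexity, $(a_i-a_{i'})(M_i-M_{i'})\le0$ for all $i,i'$. Summing over pairs gives
$$
\sum_ih_iM_i=\bar\alpha\,e^\top K(\boldsymbol y+e)\le0 .
$$
It follows that
$$
e^\top Be\le\|e\|\,\|\Pi K\boldsymbol y\|,\qquad 0\le-\sum_ih_iM_i\le\bar\alpha\|e\|\,\|\Pi K\boldsymbol y\|. \tag{5}
$$
By Lemma 7, $\|\Pi K\boldsymbol y\|=O_P(n^{3/2}+\sqrt d)=O_P(n^{3/2})$. Also, $B\succeq\nu d/(2n)$ on $\mathbf 1^\perp$ with probability tending to one. Neither statement involves $\lambda$, so
$$
\sup_\lambda\|e\|=O_P(n^{5/2}/d). \tag{6}
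$$

Let $b_0=n^{-1}\sum_iy_iM_i$ be the training mean of the discriminant, and let
$$
T=S(\hat Z-\bar S)+n^{-1/2}\sum_jc_j\zeta_j .
$$
By (4),
$$
\frac{\hat s_\lambda(\boldsymbol x)}{m\bar\alpha}=\frac{\boldsymbol y^\top T}m+\frac{e^\top T}m+\frac{b_0}{m\bar\alpha}. \tag{7}
$$
The first term does not depend on $\lambda$. It equals
$$
g_c(Z)+n^{-3/2}\sum_j2(\boldsymbol y^\top c_j)\zeta_j+o_P(1).
$$
By Lemma 7(c), its conditional distribution in each class converges to that of $g_c(Z)+(60\nu^2\gamma)^{1/2}W$. Lemma 7(b) gives $\|T\|=O_P(\sqrt{d/n})$. So by (6) the second term is $O_P(n/\sqrt d)$, uniformly in $\lambda$.

The third term is zero if the intercept is reset. It remains to bound it for the logistic loss. Here $\ell(M_i)=-\log(1-a_i)$, and the optimal mean loss is at most $\log2$. Jensen's inequality gives $\bar a\le1/2$.

Put $t_i=M_i-\log\{(1-\bar a)/\bar a\}$. Then $h_i=(1-a_i)(e^{-t_i}-1)$. The elementary inequalities $0\le t+e^{-t}-1\le t(1-e^{-t})$ yield
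$$
0\le(1-a_i)t_i+h_i\le-t_ih_i .
$$
Substituting $1-a_i=1-\bar a-\bar ah_i$ and using $\bar a\le1/2$ gives
$$
\bigl|t_i+h_i/(1-\bar a)\bigr|\le-t_ih_i .
$$
Since $\sum_iy_i=\sum_ih_i=\sum_iy_ih_i=0$, we obtain $|b_0|\le-n^{-1}\sum_ih_iM_i$. By (5) and (6), the third term of (7) is $O_P(n^2/d)$, uniformly in $\lambda$.

Both remainders in (7) vanish uniformly, and the limiting distribution has no atom at zero. The errors therefore converge uniformly. ∎

For one noise variable, call a statistic *odd* if it is unchanged by permutations within each training class and changes sign when the two class samples are exchanged. Examples are $\bar z$ and $\zeta$.

**Lemma 6.** For a noise variable, drop the index $j$ and put $H=\tau nD^2$.

(a) The quantities $\sqrt nD$, $\|c\|$, $\zeta$, $\boldsymbol y^\top c$ and $n\bar z$ have moments of every order that are $O(1)$.

(b) $H$ converges in distribution to $\nu\chi_1^2$. The following tend to zero, together with all their absolute moments:
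$$
\|c\|^2-H,\qquad \boldsymbol y^\top c-H/\sqrt\nu,\qquad \mathbb E(\zeta^2\mid\mathcal T)-H,\qquad \mathbb E(\zeta\mid\mathcal T).
$$

(c) A square-integrable odd statistic $\chi$ satisfies $\mathbb E\chi=0$ and $\mathbb E(c\chi)=0$. Moreover,
$$
n\,\mathbb E(cc^\top)=\{\nu+o(1)\}\Pi+\{3\nu+o(1)\}\boldsymbol y\boldsymbol y^\top/n,\qquad \bigl\|\mathbb E(\|c\|^2cc^\top)\bigr\|=O(1/n).
$$

*Proof.* (a) For $t$ below a fixed constant, Hoeffding's inequality gives
$$
\mathbb P(|\hat q_k-q|>t)\le2e^{-\eta nt^2}. \tag{8}
$$
For large $t$, the event requires at least $\eta n$ observations at distance more than $t$ from $q$. Its probability is then at most $2^m(Ct^{-\epsilon})^{\eta n}$. These two bounds, with monotonicity in the intermediate range, control all moments of $\sqrt nD$, and hence of $\|c\|$ and $\zeta$.

Let $\hat F_k$ be the empirical distribution function in class $k$. By (1), the sum of $\hat Q$ over that class is
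$$
A_k=m\int_{\hat q_1}^{\hat q_2}\{\theta-\hat F_k(t)\}\,dt .
$$
We have $|\hat F_k(\hat q_k)-\theta|\le1/m$. By monotonicity, the integrand is at most $\|\hat F_1-\hat F_2\|_\infty+1/m$ in absolute value. The Dvoretzky–Kiefer–Wolfowitz inequality now bounds all moments of $A_k$. Finally, $\boldsymbol y^\top c=A_2-A_1$ and $n\bar z=A_1+A_2$.

(b) Asymptotic normality of sample quantiles gives $\sqrt nD\Rightarrow N(0,4\tau/f(q)^2)$, and hence the limit of $H$. Equicontinuity of the empirical process gives
$$
\hat F_k(t)-\theta=f(q)(t-\hat q_k)+o_P(n^{-1/2}),
$$
uniformly for $t$ between $\hat q_1$ and $\hat q_2$ (van der Vaart, 1998, Chapters 19 and 21). Thus $A_2-A_1=mf(q)D^2+o_P(1)=H/\sqrt\nu+o_P(1)$.

Outside the interval spanned by $q,\hat q_1,\hat q_2$, we have $\hat Q(x)=D(\theta-\mathbf 1_{\{x\le q\}})$. That interval has population and empirical mass $o_P(1)$, and $|\hat Q|\le|D|$ everywhere. Since $\sqrt n\bar z=o_P(1)$, the other three quantities tend to zero in probability. Part (a) gives convergence of their moments.

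(c) Exchanging the samples shows that $\mathbb E\chi=0$. Permutation invariance makes $\mathbb E(c\chi)$ a multiple of $\boldsymbol y$. The exchange preserves $\boldsymbol y^\top c$, so this multiple is zero.

The same symmetries make $\mathbb E(cc^\top)$ a combination of $\Pi$ and $\boldsymbol y\boldsymbol y^\top/n$. The coefficients are $\mathbb E\|\Pi c\|^2/(n-2)$ and $\mathbb E(\boldsymbol y^\top c)^2/n$. Now use (b), $\mathbb EH^2\to3\nu^2$ and $\|\Pi c\|^2=\|c\|^2-(\boldsymbol y^\top c)^2/n$. The argument for $\mathbb E(\|c\|^2cc^\top)$ is the same, using (a). ∎

**Lemma 7.**

(a) $\|B\|=O_P(d/n+\sqrt d)$. If $\liminf d/n^2>0$, then
$$
B=(\nu d/n)\{\Pi+3\boldsymbol y\boldsymbol y^\top/n+o_P(1)\}.
$$

(b) Both $\|\Pi B\boldsymbol y\|$ and $\|\sum_jc_j\zeta_j\|$ are $O_P(\sqrt d)$. Also $\|\sum_jc_j\mathbb E(\zeta_j\mid\mathcal T)\|=o_P(\sqrt d)$.

(c) The sums $d^{-1/2}\sum_j\zeta_j$ and $d^{-1/2}\sum_j2(\boldsymbol y^\top c_j)\zeta_j$ are $O_P(1)$. If $d\to\infty$, their distributions given $\mathcal T$ converge weakly, in probability, to $N(0,\nu)$ and $N(0,60\nu^2)$.

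*Proof.* (a) Put $X_j=c_jc_j^\top-\mathbb E(c_jc_j^\top)$. Lemma 6 gives $\mathbb E\operatorname{tr}X_j^4=O(1)$ and $\|\mathbb EX_j^2\|=O(1/n)$. Expanding, and using $\operatorname{tr}\{(X_1X_2)^2\}\le\operatorname{tr}(X_1^2X_2^2)$,
$$
\mathbb E\|B-\mathbb EB\|^4\le d\,\mathbb E\operatorname{tr}X_1^4+3d^2\operatorname{tr}\{(\mathbb EX_1^2)^2\}\le C(d+d^2/n).
$$
Both claims now follow from Lemma 6(c).

(b) By Lemma 6, each vector is a sum of $d$ independent centred vectors. Their expected squared norms are $O(1)$, $O(1)$ and $o(1)$, respectively.

(c) The summands are independent and centred, with bounded moments. By Lemma 6(b), the conditional mean of each normalized sum has variance $o(1)$. The conditional variances converge in probability to $\lim\mathbb EH=\nu$ and $\lim4\mathbb EH^3/\nu=60\nu^2$. Lyapunov's condition holds in probability because the third absolute moments are bounded. ∎

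## Appendix B Proofs of Theorem 4 and Proposition 5

Fix a compact interval $I$ around $q$ on which $f\ge f(q)/2$, with positive $F$-mass on each side of $I$. Call a noise variable *regular* if
$$
\hat q_1,\hat q_2\in I,\quad 1\le\sqrt n|D|\le2,\quad |\bar z|\le\tau|D|/2,\quad \|\Pi c\|^2\ge\tau/2,\quad \boldsymbol y^\top c\ge f(q)/4 .
$$
We condition on which variables are regular. The regular variables are then independent and identically distributed, and Lemma 8 below lists their properties.

For $h=(h_1,h_2)\in\mathbf 1^\perp\times\mathbb R$, put $\|h\|_*=\sqrt n\|h_1\|+|h_2|$. Write $\partial_h$ for the derivative in direction $h$.

*Proof of Theorem 4.* The $i$th squared distance is $\sum_{j=1}^p(\zeta_j/\sqrt n-c_{ij})^2$. Given $\mathcal T$, all the distances are therefore functions of $\sum_{j=1}^pV_j$, where
$$
V_j=(c_j\zeta_j,\zeta_j^2)\in\mathbf 1^\perp\times\mathbb R .
$$
With probability tending to one, for every test input the informative variables contribute a vector $h$ with
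$$
\|h_1\|\le Cn,\qquad |h_2|\le Cn. \tag{9}
$$
It suffices to show that translation by $h$ changes the conditional distribution of the noise contribution by $o_P(1)$ in total variation, uniformly under (9). Both class distributions of the distances are then close to the same distribution. In proving this we may discard independent summands and condition on auxiliary randomization.

By Lemma 8, with probability tending to one there are three disjoint blocks of $N=\lfloor\eta d\rfloor$ regular variables. Apply Lemma 9 to the first two, obtaining independent summands $\Phi_1$ and $\Phi_2$. Expectations are now conditional on $\mathcal T$ and the randomization of that lemma.

For smooth $G$ with $|G|\le1$, put $\bar G(x)=\mathbb EG(x+\Phi_1+\Phi_2)$. Using one block for each derivative gives, for all directions $h,h'$,
$$
|\partial_h\bar G|\le L\|h\|_*,\qquad |\partial_h\partial_{h'}\bar G|\le L^2\|h\|_*\|h'\|_*,\qquad L=Cn^{1/4}N^{-1/2}. \tag{10}
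$$

From here on, sums run over the third block. Put
$$
V=\sum V_j,\qquad B_3=\sum c_jc_j^\top,\qquad \sigma_j^2=\operatorname{Var}\zeta_j,\qquad \chi_j=\operatorname{Cov}(\zeta_j,\zeta_j^2)/\sigma_j^2 .
$$
For $h$ satisfying (9), let $t_j=c_j^\top B_3^{-1}h_1/\sigma_j^2$, with the inverse taken on $\mathbf 1^\perp$. Lemma 8 gives
$$
\|t\|^2\le Ch_1^\top B_3^{-1}h_1\le Cn^3/N .
$$
By construction,
$$
\sum t_j\operatorname{Cov}(\zeta_j,V_j)=(h_1,h_2'),\qquad h_2'=h_1^\top B_3^{-1}\sum c_j\chi_j .
$$
Each $\chi_j$ is bounded and odd. Over the training data, the vectors $c_j\chi_j$ are thus independent, bounded and centred, so $\|\sum c_j\chi_j\|=O_P(\sqrt N)$. Hence $|h_2'|=O_P(n^2/\sqrt N)=o_P(n)$, uniformly under (9).

Expand $\bar G(x+V)$ about $x+V-V_j$, which is independent of $\zeta_j$, and then restore $V_j$ in the derivative. Since $\|V_j\|_*\le C\sqrt n$, (10) gives, uniformly in $x$,
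$$
\mathbb E\{(\zeta_j-\mathbb E\zeta_j)\bar G(x+V)\}=\mathbb E\,\partial_{\operatorname{Cov}(\zeta_j,V_j)}\bar G(x+V)+O(L^2n).
$$
Multiply by $t_j$ and sum. By the Cauchy–Schwarz inequality, the left side is at most $2\|t\|$ in absolute value. Therefore
$$
\bigl|\mathbb E\,\partial_{(h_1,h_2')}\bar G(x+V)\bigr|\le2\|t\|+CL^2n\sqrt N\|t\|\le C\sqrt{n^3/N}.
$$
The remaining direction $(0,h_2-h_2')$ contributes at most $CLn=O(n^{5/4}/\sqrt N)$, by (10). Integrating along the segment from $0$ to $h$ gives
$$
|\mathbb E\bar G(h+V)-\mathbb E\bar G(V)|\le C\sqrt{n^3/N}\to0 .
$$
This holds simultaneously for all $G$ and $h$, on an event whose probability tends to one. Smooth test functions determine total variation distance, so the theorem follows. ∎

*Proof of Proposition 5.* (a) Up to a positive factor and an additive constant, the discriminant is
$$
\sum_{j=1}^p\|c_j\|^{-2}(\alpha^\top c_j)\zeta_j,\qquad \alpha\perp\mathbf 1 .
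$$
If $\alpha=0$ the error is $1/2$, so take $\|\alpha\|=1$. With probability tending to one, the informative terms are bounded by a constant, because $\|c_j\|^2/n\to\operatorname{Var}Z_j>0$.

By Lemma 8, the regular terms are also bounded, and their total conditional variance is at least $\eta d/n$ for every such $\alpha$. The Berry–Esseen inequality shows that their sum falls in any interval of fixed length with probability $O(\sqrt{n/d})$. The two class distribution functions of the discriminant therefore differ by $O(\sqrt{n/d})$.

(b) The derivative of the empirical loss with respect to a noise weight is at most $|D_j|$ in absolute value. By (8) and a union bound, $\max_{j>r}|D_j|<\lambda/2$ with probability tending to one. All noise weights then vanish, and the convexity argument of Theorem 2 applies. ∎

**Lemma 8.** For large $n$, a noise variable is regular with probability at least $\eta$. Regular variables have the following properties.

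(a) $\|c\|\le2$, $|\zeta|\le2$ and $\operatorname{Var}(\zeta\mid\mathcal T)\ge\eta$. The conditional distribution of $\zeta$ dominates $\eta n^{-1/2}$ times Lebesgue measure on $[-\tau/2,\tau/2]$.

(b) $\mathbb E(c\chi\mid\text{regular})=0$ for bounded odd $\chi$.

(c) Let $J$ be a set of regular variables, chosen without further reference to the data, with $|J|/(n\log n)\to\infty$. With probability tending to one, $B_J=\sum_{j\in J}c_jc_j^\top\succeq\eta|J|/n$ on $\mathbf 1^\perp$.

*Proof.* By Lemma 6, the probability of regularity tends to $\mathbb P(\tau\le\nu\chi_1^2\le4\tau)>0$.

On the two sides of $I$, $\zeta$ takes constant values at least 1 apart, which bounds its variance below. Between the sample quantiles, $\zeta$ is linear in $x$ with slope $\pm\sqrt n$, and its range covers $[-\tau/2,\tau/2]$. This proves (a).

Regularity is preserved by both symmetries used in Lemma 6(c). This proves (b), and also gives $\mathbb E(cc^\top\mid\text{regular})\succeq\eta/n$ on $\mathbf 1^\perp$.

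For (c), use the matrix Chernoff inequality (Tropp, 2012). It concerns a sum of independent positive semidefinite $k\times k$ matrices of norm at most $a$. If the expected sum has smallest eigenvalue $\mu$, the sum has smallest eigenvalue below $\mu/2$ with probability at most $ke^{-\mu/(8a)}$. Here $k=n-1$, $a=4$ and $\mu\ge\eta|J|/n$. ∎

The last lemma splits off a smooth component and integrates by parts. This device is familiar from central limit theorems in total variation (Bally and Caramellino, 2016).

**Lemma 9.** Take a block of $N$ regular variables with $N/n^3\to\infty$. There is a randomization, independent of $\mathcal T$, with the following property. Given it and $\mathcal T$, the block sum $\sum V_j$ is a sum of two independent vectors. With probability tending to one, one of them, $\Phi$, satisfies
$$
|\mathbb E\,\partial_hG(\Phi)|\le Cn^{1/4}N^{-1/2}\|h\|_*\sup|G|
$$
for all $h$ and all smooth bounded $G$.

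*Proof.* Fix a smooth density $\varphi$ supported in $[\tau/4,\tau/2]$ with finite Fisher information. By Lemma 8(a), $\zeta_j$ can be generated using a coin with success probability $\eta n^{-1/2}$. On success, $\zeta_j=\varepsilon_jU_j$, where $\varepsilon_j$ is a fair sign and $U_j\sim\varphi$. Otherwise $\zeta_j$ is drawn from the residual distribution. The coins and signs form the randomization.

The set $J$ of successes has size of order $N/\sqrt n$ with probability tending to one, so Lemma 8(c) applies. Its contribution is
$$
\Phi(U)=(AU,\|U\|^2),
$$
where $A$ has columns $\varepsilon_jc_j$, $j\in J$.

Let $P$ be the projection of $\mathbb R^J$ onto the row space of $A$. The mean of $\|P\mathbf 1\|^2$ over the signs is $\operatorname{rank}A\le n$. So $\|P\mathbf 1\|\le\sqrt{|J|}/4$ with probability tending to one. On that event, $\psi=\mathbf 1-P\mathbf 1$ satisfies
$$
A\psi=0,\qquad \|\psi\|^2\le|J|,\qquad \psi^\top U\ge\tau|J|/8
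$$
throughout the support of $U$.

Put $u=A^\top B_J^{-1}h_1$. Then $Au=h_1$, $u\perp\psi$ and $\|u\|\le C\|h\|_*/\sqrt{|J|}$. Define
$$
X(U)=u+k(U)\psi,\qquad k(U)=\frac{h_2-2u^\top U}{2\psi^\top U}.
$$
The derivative of $\Phi$ along $X$ is exactly $h$. Moreover,
$$
|k|\le C\|h\|_*/|J|,\qquad |\operatorname{div}X|=|k|\,\|\psi\|^2/\psi^\top U\le C|k| .
$$

Let $\xi_j=\varphi'(U_j)/\varphi(U_j)$. These variables are independent and centred, with a fixed finite variance. Integration by parts gives
$$
\mathbb E\,\partial_hG(\Phi)=-\mathbb E\bigl[G(\Phi)\{\operatorname{div}X+u^\top\xi+k\,\psi^\top\xi\}\bigr].
$$
The right side is at most $C\|h\|_*|J|^{-1/2}\sup|G|$ in absolute value, as required. ∎
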